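# Learning Quantized Neural Nets by Coarse Gradient Method: Unbounded Weights and Non-orthogonal Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with quantized activations are cheap to evaluate, but their sample loss is piecewise constant. They are therefore trained with a coarse gradient built from a straight-through estimator (STE). Long, Yin and Xin proved that this method perfectly classifies data on orthogonal subspaces, provided that the iterates stay bounded and accumulate at neurons with distinct directions. We replace boundedness by explicit conditions on the bit-width and learning rate, and characterize the runs whose loss tends to zero. With non-degenerate limiting directions, two neurons per class suffice in every dimension, and the average loss over $T$ steps is $O(T^{-1/3})$. This rate is optimal, and it is attained by runs whose weights diverge. For wide networks with Gaussian initialization and the commonly used STEs, we remove all hypotheses on the trajectory, as well as orthogonality. The total loss is then finite for noisy subspaces at any positive angle.

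## 1. Introduction

Deep neural networks are costly to run on devices with little memory and power. Quantization lowers this cost by restricting weights or activations to a few bits [3, 6]. A quantized activation is a staircase function, so back-propagation through it returns zero almost everywhere.

The usual remedy is the straight-through estimator [1], which keeps the staircase in the forward pass and differentiates a surrogate $g$ in the backward pass. The resulting direction is called the coarse gradient. It need not be the gradient of any function, so the standard descent argument does not explain why training converges.

### 1.1. Related Works

The oldest STE is the perceptron rule, which converges on linearly separable data [11]. Yin et al. [13] analyzed coarse gradients for two-layer regression with Gaussian inputs, and Jeong, Xin and Yin [7] gave sample complexity bounds for a planted binary network.

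The closest work is that of Long, Yin and Xin [9], on classes supported in orthogonal subspaces. Their Theorem 3.1 assumes that the iterates are bounded. It concludes that the coarse gradient of each class loss, taken in the neurons of that class, tends to zero. It also concludes that an accumulation point with distinct neuron directions classifies perfectly. No rate for the loss is given, and convergence for acute angles and noisy data is observed only numerically [9, Remark 1]. Their companion paper [10] on unquantized networks also assumes bounded iterates.

More recently, Ying [14] proved generalization bounds for the identity STE in a regime where the trained classifier is linear. Eamaz [5] showed that wide rounded networks fit a finite sample exactly under the squared loss, with a trained output layer and an unbounded grid. Xu et al. [12] showed that an untrained random layer can make subspaces linearly separable. To our knowledge, the boundedness and orthogonality hypotheses of [9] have not been removed.

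### 1.2. Main Contributions

- **No boundedness.** Theorem 3.1 treats the algorithm and the whole STE class of [9]. It gives a necessary and sufficient condition for the loss to vanish, together with the optimal rate. If the output weights of a class sum to less than one, the only possible failure is that all its neurons merge in direction. A condition on the initialization excludes this.
- **No orthogonality and no hypothesis on the trajectory.** Theorem 3.3 proves, for wide networks with Gaussian initialization, the convergence observed in [9, Remark 1]. It also covers finite samples and stochastic updates.

Theorem 3.1 requires enough bits, a bound on the learning rate and a local lower bound on the density. Section 8 shows that the condition on the bits cannot be dropped. It also gives convergent runs to which the theorem of [9] cannot apply.

The monotonicity of neuron norms in Section 5 comes from [9]. The contraction of the neurons of other classes, and the role of the convex hull of the directions, appear for unquantized networks in [10]. Theorem 3.3 adapts the perceptron argument [11] in the form used by Ji and Telgarsky [8]. The main new steps are Lemmas 5.4, 6.2 and 6.4.

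### 1.3. Notations

| Symbol | Definition |
|---|---|
| $[n]$, $h_+$ | $\{1,\dots,n\}$ and $\max\{h,0\}$ |
| $\lvert x\rvert$, $\lVert W\rVert$ | Euclidean and Frobenius norms |
| $P_i$ | orthogonal projection onto $\mathcal V_i$ |
| $\mathbb B$ | closed unit ball of the space under discussion |
| $q=2^b-1$ | top quantization level at bit-width $b$ |

## 2. Problem Setup

### 2.1. Data Assumptions

The distribution $\mathcal D$ on $\mathbb R^d\times[n]$, $n\ge2$, is the uniform mixture of $\mathcal D_1,\dots,\mathcal D_n$. For Theorem 3.1 we assume the following.

- **(D1)** Under $\mathcal D_i$, we have $y=i$ and $x\in\mathcal V_i$. The subspaces $\mathcal V_i$ are mutually orthogonal, of dimensions $d_i\ge1$.
- **(D2)** Under $\mathcal D_i$, the input has a density $p_i\le p_{\max}$ on $\mathcal V_i$ that vanishes for $|x|>M$.
- **(D3)** There are $a,p_{\min}>0$ such that each ray from the origin in $\mathcal V_i$ contains the center of an open ball of radius $2a$ on which $p_i\ge p_{\min}$.

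In [9] the density is positive on an annulus. This implies (D3) whenever the density is continuous there.

Let $C_p$ bound the density of $\langle e,x\rangle$ under $\mathcal D_i$, for all $i$ and all unit $e\in\mathcal V_i$. Necessarily $2MC_p\ge1$.

### 2.2. Network Architecture

The activation is $\sigma(h)=\min\{\lceil h_+\rceil,q\}$, and the trained weights are $W=[w_1,\dots,w_k]$.

**Assumption 1.** The neurons are partitioned into sets $J_1,\dots,J_n$ of sizes $k_i\ge2$. Neuron $j$ has a fixed output weight $v_j\in(0,1)$.

Put $S_i=\sum_{j\in J_i}v_j$ and $h_j=\langle w_j,x\rangle$. The outputs and the hinge loss are
$$o_i=\sum_{j\in J_i}v_j\sigma(h_j),\qquad l(W;x,y)=(1-o_y+o_\xi)_+,$$
where $\xi$ is the least maximizer of $o_r$ over $r\ne y$. Let $l_i(W)$ and $l(W)$ be the expected losses under $\mathcal D_i$ and $\mathcal D$. They bound the corresponding probabilities of misclassification.

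### 2.3. Coarse Gradient Methods

The sample coarse gradient is
$$\tilde\nabla_{w_j}l(W;x,y)=-v_j\big(\mathbf 1_{j\in J_y}-\mathbf 1_{j\in J_\xi}\big)\mathbf 1_{l(W;x,y)>0}\,g'(h_j)\,x .$$
Its expectations define $\tilde\nabla l_i$ and $\tilde\nabla l$. The method is
$$W^{t+1}=W^t-\eta\tilde\nabla l(W^t).\tag{2.1}$$
Throughout, $g'$ is a Borel function that vanishes on $(-\infty,0]$ and satisfies $0\le g'\le\tilde\delta$. Put $u_0=\max_i\max_{j\notin J_i}|P_iw_j^0|$.

**Assumption 2.** $g'\ge\delta>0$ on $(0,\max\{q-1,Mu_0\}]$.

In [9] this bound is required on all of $(0,\infty)$. Assumption 2 admits ReLU, log-tailed ReLU [3] and the reverse exponential $q(1-e^{-h/q})_+$. It also admits the clipped ReLU $\min\{h_+,q\}$ if $Mu_0<q$.

## 3. Main Results and Outline of Proof

Call a tuple $(e_j)_{j\in J_i}$ of unit vectors **spread** if its entries are not all equal and the neurons sharing any one direction have total output weight less than one. Distinct vectors are spread. If $S_i<1$, every tuple with two different entries is spread.

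**Theorem 3.1.** Suppose that (D1)–(D3) and Assumptions 1–2 hold, and that
$$qv_j\ge1+S_r\quad\text{for all }r\text{ and all }j\notin J_r,\qquad 0<\eta\le\frac{n}{4C_p\tilde\delta M^3}.\tag{3.1}$$
Fix a class $i$ with $P_iw_j^0\neq0$ for all $j\in J_i$. Then the directions $e_j^t=P_iw_j^t/|P_iw_j^t|$, $j\in J_i$, are defined for all $t$. Write $e^t=(e_j^t)_{j\in J_i}$.

**(a)** We have $\|P_iW^t\|=O(t^{1/3})$, and $\tilde\nabla_{w_j}l_i(W^t)\to0$ for all $j\in J_i$.

**(b)** We have $l_i(W^t)\to0$ if and only if every accumulation point of $(e^t)$ that lies in an open hemisphere is spread. If all accumulation points are spread, then
$$l_i(W^t)\to0\qquad\text{and}\qquad\frac1T\sum_{t<T}l_i(W^t)=O(T^{-1/3}).\tag{3.2}$$

**(c)** Let $S_i<1$. Then either $\max_{j,j'}|e_j^t-e_{j'}^t|\to0$, or (3.2) holds. Moreover, for each $\chi>0$ there is $L$ such that (3.2) holds whenever
$$\max_{j,j'}|e_j^0-e_{j'}^0|\ge\chi\qquad\text{and}\qquad\min_{j\in J_i}|P_iw_j^0|\ge L.$$
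The number $L$ depends only on $\chi,u_0,q,\delta,\tilde\delta$, the output weights and the data.

**(d)** Let $k_i=2$ and $d_i\ge2$. Then $l_i(W^t)\ge ct^{-1/3}$ for some $c>0$ and all $t\ge1$. If (3.2) holds, then $\|P_iW^t\|=\Theta(t^{1/3})$.

The synthetic experiment in [9, Section 8.1] has $q=15$, $v_j=1/2$ and $S_r=6$, so it meets the first condition in (3.1).

Whitening, which uses no labels, extends the theorem to arbitrary angles.

**Corollary 3.2.** Suppose the subspaces in (D1) are only linearly independent, and let $\Sigma=\mathbb E_{\mathcal D}[xx^\top]$, viewed as an operator on $\bigoplus_i\mathcal V_i$. The inputs $\Sigma^{-1/2}x$ satisfy (D1)–(D3) with new constants. Hence Theorem 3.1 applies to training on these inputs.

Wide networks need no whitening. Let $\mathcal V_1,\dots,\mathcal V_n$ now be any subspaces of dimension at most $d_0$. For $0<m\le M$ and $0<\gamma\le1$, let $\mathcal Z$ be the set of pairs $(x,y)$ with
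$$m\le|x|\le M,\qquad |P_yx|^2-|P_rx|^2\ge\gamma|x|^2\quad\text{for all }r\neq y.$$
For example, suppose the smallest principal angle between any two subspaces is at least $\vartheta$, and each input is within angle $\psi<\vartheta/2$ of its own subspace. Then we may take $\gamma=\cos^2\psi-\cos^2(\vartheta-\psi)>0$. This range of noise is the largest possible, since the classes can meet at $\psi=\vartheta/2$.

**Theorem 3.3.** There is an absolute constant $C_0$ for which the following holds. Let $\tilde\delta\ge1$, $p_0\in(0,1)$, $\Lambda=\sqrt{2nd_0}$ and $\varepsilon=\gamma/(200\tilde\delta\Lambda)$. Let each class have $k_0$ neurons, all with output weight $v\in[1/k_0,1)$. Draw the $w_j^0$ independently from $N(0,\kappa^2I_d)$. Suppose that
$$k_0\ge\frac{C_0M^2}{m^2\varepsilon^8}\Big(d+\log\frac n{p_0}\Big),\qquad\kappa\ge\frac1{m\varepsilon^4},\qquad q\ge\frac{2\kappa M}{\varepsilon},$$
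and that
$$|g'-1|\le\varepsilon\quad\text{on }[\kappa m\varepsilon^2,\ 2\kappa M/\varepsilon].\tag{3.3}$$
Let $0<\eta\le\eta_0:=\kappa\varepsilon^3\gamma/(16\Lambda v\tilde\delta^2M)$.

With probability at least $1-p_0$, the following is true for every sequence of distributions $\mathcal D^t$ on $\mathcal Z$. If step $t$ of (2.1) uses $\mathcal D^t$, then $W^t$ converges and
$$\sum_{t\ge0}\mathbb P_{\mathcal D^t}\big[l(W^t;x,y)>0\big]\le\frac{\eta_0}{\eta}\cdot\frac{64\tilde\delta^2nd_0M}{\gamma^2m}.\tag{3.4}$$

For a constant sequence, (3.4) gives $\sum_tl(W^t)<\infty$, because the sample loss is bounded. For point masses it bounds the number of updates of the stochastic method, in any order of the samples.

ReLU, clipped ReLU and log-tailed ReLU satisfy (3.3). So does the reverse exponential if $q\ge2\kappa M/\varepsilon^2$. For all four, $b=O(\log(nd_0M/(\gamma m)))$ bits suffice. Any STE in the class of [9] for which $\lim_{h\to\infty}g'(h)$ exists is also covered: absorb the limit into $\eta$, and take $\kappa$ and then $q$ large.

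The proof of Theorem 3.1 has three steps.

**Step 1: Control the growth of the weights.** The neurons of other classes exceed the first quantization level only on a summable mass of violated samples. This gives the bound $t^{1/3}$.

**Step 2: Shrink the dead cone on average.** The dead cone consists of the inputs that activate no neuron of their class. These neurons receive no gradient from it, so we bound its mass through a thin layer along its boundary.

**Step 3: Prevent the dead cone from reopening.** The distance from the origin to the convex hull of the directions is almost non-increasing. This gives convergence of the whole sequence of losses.

## 4. Space Decomposition

Fix the class $i$. Until the end of the proof of Theorem 3.1 we work in $\mathcal V_i$, with input law $\mu$ and expectation $\mathbb E$. Put $J=J_i$ and $\alpha=\eta/n$. Write $w_j$ for $P_iw_j$ if $j\in J$, and $u_j$ for $P_iw_j$ if $j\notin J$. Unmarked sums and maxima over neurons range over $J$.

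Let $\Omega_t=\{x:l(W^t;x,i)>0\}$. Since $P_i\tilde\nabla l_r=0$ for $r\ne i$, the iteration decouples as in [9]:
$$w_j^{t+1}=w_j^t+\alpha v_j\mathbb E[\mathbf 1_{\Omega_t}g'(h_j)x],\qquad u_j^{t+1}=u_j^t-\alpha v_j\mathbb E[\mathbf 1_{\Omega_t}\mathbf 1_{j\in J_\xi}g'(h_j)x].$$
Put $H=q-1$, which is at least $1$ by (3.1). Up to a null set, $\Omega_t$ is the disjoint union of the dead cone $D_t=\{\max_jh_j\le0\}$ and the sets
$$A_t=\Omega_t\cap M\mathbb B\cap\{0<\max_jh_j\le H\},\qquad B_t=\Omega_t\cap M\mathbb B\cap\{\max_jh_j>H\}.$$
Set
$$\tau_t=\mu(A_t),\quad\tau_{j,t}=\mu(A_t\cap\{h_j>0\}),\quad\beta_t=\mu(B_t),\quad R_t^2=\sum_j|w_j^t|^2.$$
Split $w_j^{t+1}-w_j^t=\Delta_j^A+\Delta_j^B$ into the contributions of $A_t$ and $B_t$. Then
$$|\Delta_j^A|\le\alpha v_j\tilde\delta M\tau_{j,t},\qquad|\Delta_j^B|\le\alpha v_j\tilde\delta M\beta_t.\tag{4.1}$$
The loss is positive whenever $o_i<1$. Hence, for $|x|\le M$,
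$$0<\max_jh_j\le1\quad\text{and}\quad\sum_{j:\,h_j>0}v_j<1\qquad\Longrightarrow\qquad x\in A_t.\tag{4.2}$$

The letters $c,C$ denote positive constants independent of time. They may depend on $W^0$ and $\eta$, except in Lemma 6.4.

## 5. Learning Dynamics

We start with a weighted form of the estimate behind [9, Lemma 5.2].

**Lemma 5.1.** If $|e|=1$ and $0\le\phi\le\bar\phi$ vanishes on $\{\langle e,x\rangle\le0\}$, then $\mathbb E[\phi\langle e,x\rangle]\ge(\mathbb E\phi)^2/(2C_p\bar\phi)$.

*Proof.* The left side equals $\int_0^\infty\mathbb E[\phi\mathbf 1_{\langle e,x\rangle>s}]\,ds$, which is at least $\int_0^\infty(\mathbb E\phi-\bar\phi C_ps)_+\,ds$. ∎

**Lemma 5.2.** We have $|u_j^t|\le\max\{u_0,1/M\}$ for $j\notin J$, and
$$\alpha\sum_{t\ge0}\beta_t\le\sum_{j\notin J}\frac{u_0^2}{\delta v_j}.$$

*Proof.* Fix $j\notin J$ and put $\phi=\mathbf 1_{\Omega_t}\mathbf 1_{j\in J_\xi}g'(h_j)$. If $|u_j^t|\ge1/(2M)$, Lemma 5.1 gives
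$$|\mathbb E[\phi x]|^2\le M^2(\mathbb E\phi)^2\le4C_p\tilde\delta M^3\,\mathbb E[\phi h_j].$$
Expanding the square and using (3.1), we obtain
$$|u_j^{t+1}|^2\le|u_j^t|^2-\alpha v_j\mathbb E[\phi h_j].\tag{5.1}$$
Every step has length at most $\alpha\tilde\delta M\le1/(2M)$. Thus $u_j^t$ never leaves the ball of radius $1/M$ once inside it, and its norm does not increase while outside. This proves the first claim.

Let $B_{j,t}=\Omega_t\cap\{j\in J_\xi,\ h_j>1\}$. This set is null when $|u_j^t|\le1/M$. At all earlier times, $\mathbb E[\phi h_j]\ge\delta\mu(B_{j,t})$ by Assumption 2. Summing (5.1) gives $\alpha\sum_t\mu(B_{j,t})\le u_0^2/(\delta v_j)$.

If $x\in\Omega_t$ lies in no $B_{j,t}$, then $o_\xi\le S_\xi$. For every $j'\in J$ it follows that
$$v_{j'}\sigma(h_{j'})\le o_i<1+S_\xi\le qv_{j'},$$
so $h_{j'}\le q-1$. Hence $B_t\subset\bigcup_{j\notin J}B_{j,t}$. ∎

**Lemma 5.3.** Each $|w_j^t|$ is non-decreasing, and $\tau_t\to0$. For $T\ge1$,
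$$\sum_{t<T}\tau_t^2\le CR_T,\qquad R_T\le CT^{1/3},\qquad\sum_{t<T}\tau_t\le CT^{2/3}.$$

*Proof.* We have $\langle e_j^t,\Delta_j^B\rangle\ge0$, and $g'(h_j)\ge\delta$ on $A_t\cap\{h_j>0\}$. Lemma 5.1 therefore gives
$$|w_j^{t+1}|-|w_j^t|\ge\langle e_j^t,\Delta_j^A\rangle\ge c\tau_{j,t}^2.\tag{5.2}$$
Since $\tau_t\le\sum_j\tau_{j,t}$, the first bound follows. By Cauchy–Schwarz, $\sum_{t<T}\tau_t\le C\sqrt{TR_T}$.

On $A_t$ we have $h_j\le H$, so $\langle w_j^t,\Delta_j^A\rangle\le C\tau_t$. With (4.1) and $R_t\ge R_0>0$, this yields $R_{t+1}^2-R_t^2\le C(\tau_t+\beta_tR_t)$. Summing and using Lemma 5.2, we get
$$R_T^2\le C\big(R_T+\sqrt{TR_T}\big).$$
This proves the other two bounds.

If $|w_j^t|$ is bounded, then $\tau_{j,t}\to0$ by (5.2). Otherwise the same limit follows from
$$\tau_{j,t}\le\mu(0<h_j\le H)\le C_pH/|w_j^t|.\tag{5.3}$$
∎

The next lemma also controls the negative pre-activations. Put $Y_t=\mathbb E[\mathbf 1_{A_t}\sum_j|h_j|]$.

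**Lemma 5.4.** $\sum_{t<T}Y_t\le CR_T^2$ and $\sum_{t<T}Y_t/R_t\le CR_T$.

*Proof.* Let $Z_t=\mathbb E[\mathbf 1_{A_t}\sum_j(h_j)_+]$. Expanding squares gives $R_{t+1}^2-R_t^2\ge cZ_t$.

Put $\bar w^t=\sum_jw_j^t$ and $G=\sum_jv_jg'(h_j)$. On $A_t$ we have $c\le G\le C$. Also $\langle\bar w^t,x\rangle=2\sum_j(h_j)_+-\sum_j|h_j|$. Therefore
$$\begin{aligned}|\bar w^{t+1}|^2-|\bar w^t|^2&\le2\alpha\,\mathbb E[\mathbf 1_{A_t}G\langle\bar w^t,x\rangle]+C(\beta_tR_t+\tau_t^2)\\&\le-cY_t+C(Z_t+\beta_tR_t+\tau_t^2).\end{aligned}$$
Summing and using Lemmas 5.2 and 5.3 proves the first bound.

For the second, group the times $t<T$ according to $2^sR_0\le R_t<2^{s+1}R_0$. Since $R_{t+1}\le CR_t$, the first bound shows that group $s$ contributes at most $C2^s$. Now sum over $s$ with $2^sR_0\le R_T$. ∎

## 6. Landscape Properties

We omit the index $t$ when time is fixed. Let $\mathcal G\subset M\mathbb B$ be the closed set of centers of open balls of radius $a$ on which $p_i\ge p_{\min}$. By (D3), every ray from the origin contains a segment of length $a$ in $\mathcal G$. Polar coordinates then give
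$$\int_{F\cap\mathcal G}\phi\ \ge\ c\int_{F\cap\mathbb B}\phi\tag{6.1}$$
for every cone $F$ in a subspace of positive dimension and every $\phi\ge0$ that is positively homogeneous of degree $0$ or $1$. The integrals use Lebesgue measure on that subspace.

Let $s=\sum_jc_je_j$ be the point of $\operatorname{conv}\{e_j\}$ nearest to the origin, written as a convex combination. Put $\rho=|s|$. By optimality,
$$\langle e_j,s\rangle\ge\rho^2\ \text{ for all }j,\quad\text{with equality if }c_j>0.\tag{6.2}$$
The number $\rho$ is continuous in the tuple. It is positive exactly when the tuple lies in an open hemisphere.

**Lemma 6.1.** $c\rho^{d_i}\le\mu(D)\le C\rho$.

*Proof.* If $x\in D\cap M\mathbb B$, then $0\ge\max_j\langle e_j,x\rangle\ge\langle s,x\rangle\ge-\rho M$. So $x$ lies in one of $k_i$ slabs, each of mass at most $C_pM\rho$.

If $\rho>0$, then (6.2) shows that $D$ contains every unit vector within distance $\rho$ of $-s/\rho$. The lower bound follows from (6.1). ∎

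For $0<\theta\le1$, say that $j'$ is *far* from $j$ if $|e_{j'}-e_j|\ge\theta$. Call the tuple **$\theta$-spread** if, for each $j$, some neuron is far from $j$ and the neurons not far from $j$ have total weight less than one. This property persists when $\theta$ decreases. Each spread tuple has a neighborhood of $\theta$-spread tuples: take $3\theta$ to be the least nonzero distance between its entries.

**Lemma 6.2.** If the tuple is $\theta$-spread and $0<\epsilon\le\min\{a,1/R\}$, then
$$\mu(D)\le C_\theta\Big(\epsilon+\frac{Y}{\epsilon R}\Big).$$

*Proof.* We may assume that $D$ has nonempty interior. Let $w_*$ be a longest neuron, so that $|w_*|\ge R/\sqrt{k_i}$, and let $e_*$ be its direction. Choose a direction $e'$ far from $e_*$. Their angle $\vartheta$ satisfies $\theta\le\vartheta<\pi$, and in particular $d_i\ge2$.

Choose polar coordinates $(r,\varphi)$ in the plane of $e_*$ and $e'$ such that the wedge $\{\langle e_*,x\rangle\le0,\ \langle e',x\rangle\le0\}$ is $\{0\le\varphi\le\pi-\vartheta\}$, with $|\langle e_*,x\rangle|=r\sin\varphi$ on it. The wedge contains $D$.

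On the wedge, the vector field $\varphi\,\partial_\varphi$ is Lipschitz, has divergence $1$, and is tangent to spheres about the origin. Its length is $r\varphi$. Since $\sin\varphi\ge\varphi(\pi-\varphi)/\pi\ge\varphi\theta/\pi$, the divergence theorem gives
$$\operatorname{vol}(D\cap\mathbb B)\le\frac\pi\theta\int_{\partial D\cap\mathbb B}|\langle e_*,x\rangle|.$$
Also $\mu(D)\le p_{\max}M^{d_i}\operatorname{vol}(D\cap\mathbb B)$. By (6.1), one of the faces $F=D\cap e_j^\perp$ therefore satisfies
$$\int_{F\cap\mathcal G}|\langle e_*,x\rangle|\ge c_\theta\,\mu(D).$$

For every $j'$ far from $j$ with $\langle e_{j'},e_j\rangle>0$, delete from $F\cap\mathcal G$ the points with $\langle e_{j'},x\rangle>-\epsilon$. The projection of such an $e_{j'}$ onto $e_j^\perp$ has length at least $\theta/\sqrt2$. So the deleted area is at most $C_\theta\epsilon$. Call the remainder $F'$.

Consider the prism $F'+(0,\epsilon)e_j$. On it the density is at least $p_{\min}$, neuron $j$ is active, all pre-activations in $J$ are at most $R\epsilon\le1$, and all neurons far from $j$ are inactive. By (4.2), the prism lies in $A$. Hence
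$$Y\ge|w_*|\,p_{\min}\,\epsilon\int_{F'}\big(|\langle e_*,x\rangle|-\epsilon\big)\ge|w_*|\,p_{\min}\,\epsilon\,\big(c_\theta\mu(D)-C_\theta\epsilon\big).$$
Rearranging proves the lemma. ∎

**Proposition 6.3.** The sum of $\mu(\Omega_t)$ over the times $t<T$ at which $e^t$ is $\theta$-spread is at most $C_\theta T^{2/3}$.

*Proof.* By Lemma 5.3, we may use $\epsilon=cT^{-1/3}$ in Lemma 6.2 at all these times. By Lemma 5.4, the dead cones contribute at most $C_\theta(T\epsilon+R_T/\epsilon)\le C_\theta T^{2/3}$. Lemmas 5.2 and 5.3 bound the contributions of $B_t$ and $A_t$. ∎

We now study one step of $\rho_t$. Put $w_{\min}=\min_j|w_j^0|$.

**Lemma 6.4.** At every time,
$$\rho_{t+1}\le\rho_t+\alpha\tilde\delta M(\tau_t+\beta_t)/w_{\min}.$$
For $\epsilon,\theta\in(0,1]$ there is $\tau_*>0$, depending only on $\epsilon,\theta,q,\delta,\tilde\delta$ and the data, with the following property. If $e^t$ is $\theta$-spread, $\rho_t\ge\epsilon$ and $\tau_t\le\tau_*\min\{1,w_{\min}\}$, then
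$$\rho_{t+1}\le\rho_t+\alpha\tilde\delta M\beta_t/w_{\min}.\tag{6.3}$$

*Proof.* Norms do not decrease. Hence $\sum_jc_jw_j^{t+1}/|w_j^t|$ is a nonnegative combination of the $e_j^{t+1}$ whose coefficients sum to at least one. Its length is therefore at least $\rho_{t+1}$, and
$$\rho_{t+1}\le\Big|s+\sum_j\frac{c_j\Delta_j^A}{|w_j|}\Big|+\frac{\alpha\tilde\delta M\beta}{w_{\min}}.\tag{6.4}$$
With (4.1), this proves the first claim.

For the second, introduce the convex sets
$$K=M\mathbb B\cap\{\max_jh_j\le H\}\supset A,\qquad K_j=K\cap\{h_j>0\}.$$
Fix $j$ with $c_j>0$.

*A fixed fraction of the samples acting on $w_j$ points against $s$.* Let $z=\rho^2e_j-s$. By (6.2),
$$\langle e_j,z\rangle=0,\qquad\langle e_{j'},z\rangle\le-\tfrac12\rho^2|e_{j'}-e_j|^2,\qquad-\langle s,z\rangle=|z|^2=\rho^2(1-\rho^2).$$
Put $\zeta=\epsilon^2\theta^2/2$. Some neuron is far from $j$, so $\zeta\le|z|\le1$.

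Choose $\bar z\in\mathcal G$ on the ray through $z$ with $|\bar z|\ge a$. Then $\langle e_{j'},\bar z\rangle\le0$ for all $j'$, and $\langle e_{j'},\bar z\rangle\le-a\zeta$ for $j'$ far from $j$. Also $\langle s,\bar z\rangle\le-a\zeta$.

Let $\lambda=\min\{1/H,a\zeta/(2M)\}$ and $K_j'=\bar z+\lambda K_j$. On $K_j'$:

- the density is at least $p_{\min}$;
- neuron $j$ is active, and all pre-activations in $J$ are at most $1$;
- all neurons far from $j$ are inactive;
- $\langle s,x\rangle\le-a\zeta/2$.

By (4.2), $K_j'\subset A\cap\{h_j>0\}$. Since $\tau_j\le p_{\max}\operatorname{vol}K_j$, we obtain
$$\tau_j\ge\mu(K_j')\ge p_{\min}\lambda^{d_i}\operatorname{vol}K_j\ge c\tau_j.\tag{6.5}$$

*No sample in $A$ points far along $s$.* By (6.2), $K$ contains the ball $Q$ with center $-Ms/(2\rho)$ and radius $M\epsilon/2$. Suppose $x\in K$ has $\langle e_j,x\rangle=\omega>0$, and put $\nu=\omega/(3M)$. On $(1-\nu)x+\nu Q\subset K$ we have $\langle e_j,\cdot\rangle\ge\omega-2\nu M>0$. So $K_j$ contains a ball of radius $\omega\epsilon/6$, and (6.5) gives $\omega\le C\tau^{1/d_i}$.

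This holds for each $j$ with $c_j>0$. Consequently $\langle s,x\rangle\le C\tau^{1/d_i}$ on $A$.

*Conclusion.* Split the expectation defining $\Delta_j^A$ into $K_j'$ and its complement. For small $\tau_*$,
$$\langle s,\Delta_j^A\rangle\le\alpha v_j\big(-c+C\tau^{1/d_i}\big)\tau_j\le-c'|\Delta_j^A|.$$
Let $N=\sum_jc_j|\Delta_j^A|/|w_j|$. Then $N\le\tau/(2Mw_{\min})\le\tau_*/(2M)$. The square of the first term on the right of (6.4) is at most $\rho^2-2c'N+N^2$. This is at most $\rho^2$ once $\tau_*\le4Mc'$. ∎

## 7. Proof of Main Results

*Proof of Theorem 3.1.* Part (a) follows from Lemmas 5.2 and 5.3, since $|\tilde\nabla_{w_j}l_i(W^t)|\le\tilde\delta M(\tau_t+\beta_t)$.

For the remaining parts, note that
$$\mu(D_t)\le l_i(W^t)\le C\mu(\Omega_t)=C\big(\mu(D_t)+\tau_t+\beta_t\big).$$
By Lemma 6.1, $l_i(W^t)\to0$ if and only if $\rho_t\to0$. Define
$$E_t=\frac{\alpha\tilde\delta M}{w_{\min}}\Big(\tau_t+\sum_{t'\ge t}\beta_{t'}\Big),$$
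which tends to zero. If $t'<t$ and (6.3) holds at all times strictly between them, Lemma 6.4 gives
$$\rho_t\le\rho_{t'}+E_{t'}.\tag{7.1}$$

**(b)** If the loss tends to zero, no accumulation point lies in an open hemisphere, so the condition holds.

Conversely, assume the condition and fix $\epsilon\in(0,1]$. By compactness there is $\theta$ such that $e^t$ is $\theta$-spread for all large $t$ with $\rho_t\ge\epsilon$. By Lemma 6.1 and Proposition 6.3, only $O(T^{2/3})$ times $t<T$ have $\rho_t\ge\epsilon$. Thus $\rho_t<\epsilon$ infinitely often.

For large $t$, let $t'$ be the last earlier time with $\rho_{t'}<\epsilon$. Then $t'\to\infty$ as $t\to\infty$, and (7.1) applies. Hence $\limsup\rho_t\le\epsilon$. Since $\epsilon$ was arbitrary, $\rho_t\to0$.

If all accumulation points are spread, one value of $\theta$ works for all large $t$. Proposition 6.3 then gives the rate.

**(c)** If $\rho_t\to1$, the directions merge by (6.2). Otherwise there is $\theta\in(0,1/4]$ such that $\rho_t\le1-2\theta$ infinitely often.

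Any tuple with $\rho\le1-\theta$ is $\theta$-spread. Indeed, the weight condition holds because $S_i<1$. If no neuron were far from $j$, we would have $|s-e_j|<\theta$ and hence $\rho>1-\theta$.

Take $\tau_*$ from Lemma 6.4 with $\epsilon=1/2$. Choose $t_1$ such that
$$\rho_{t_1}\le1-2\theta,\qquad\tau_t\le\tau_*\min\{1,w_{\min}\}\ \text{ and }\ E_t\le\theta\ \text{ for all }t\ge t_1.\tag{7.2}$$
Suppose $t>t_1$ is the first later time with $\rho_t>1-\theta$. Let $t'$ be the last earlier time with $\rho_{t'}\le1-2\theta$. At the times strictly between them, $1/2\le\rho\le1-\theta$. So (7.1) gives $\rho_t\le1-\theta$, a contradiction. All accumulation points are therefore spread, and (b) applies.

For the last assertion take $\theta=\chi^2/16$, where we may assume $\chi\le2$. The midpoint of two directions at distance at least $\chi$ shows that
$$\rho_0\le\sqrt{1-\chi^2/4}\le1-2\theta.$$
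By (5.3), $\tau_t\le k_iC_pH/L$. By Lemma 5.2,
$$E_t\le\frac1L\Big(\frac1{2M}+\tilde\delta M\sum_{j\notin J}\frac{u_0^2}{\delta v_j}\Big).$$
So (7.2) holds with $t_1=0$ for a sufficiently large $L$ with the stated dependence.

**(d)** Write $J=\{1,2\}$. If $\langle e_1,e_2\rangle>0$, then $\rho\ge1/\sqrt2$, and $l_i\ge c$ by Lemma 6.1.

Otherwise, $F=D\cap e_1^\perp$ contains half of a hyperplane, so $F\cap\mathcal G$ has area at least $c$. On the prism $(F\cap\mathcal G)+(0,\min\{a,1/R\})e_1$ we have $o_i=v_1$, and the loss is at least $1-v_1$.

In both cases $l_i(W^t)\ge c/R_t\ge ct^{-1/3}$. If (3.2) holds, then $cT/R_T\le\sum_{t<T}l_i(W^t)\le CT^{2/3}$, so $R_T\ge cT^{1/3}$. ∎

**Remark.** Suppose instead, as in [9], that the iterates are bounded and $g'\ge\delta$ on $(0,\infty)$. We can then take $H\ge1$ so large that every $B_t$ is empty, and allow $\tau_*$ to depend on $H$ and $\eta$. Lemma 5.2 is no longer needed, so parts (a) and (b) hold without (3.1).

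*Proof of Corollary 3.2.* Invertible linear maps preserve (D2) and (D3), up to constants. Orthogonality after whitening is the classical fact behind the shape interaction matrix [4], and we recall its proof.

The symmetric operators $Q_i=\frac1n\Sigma^{-1/2}\mathbb E_{\mathcal D_i}[xx^\top]\Sigma^{-1/2}$ sum to the identity. Their ranges $\Sigma^{-1/2}\mathcal V_i$ are linearly independent. For $x$ in the range of $Q_r$, the identity $x=\sum_iQ_ix$ forces $Q_ix=0$ for $i\ne r$. Thus $x$ is orthogonal to the range of $Q_i$. ∎

*Proof of Theorem 3.3.* We return to $\mathbb R^d$ and write $w_j^0=\kappa z_j$.

*The initialization.* Let $f:\mathbb R\to\mathbb R$ be $1$-Lipschitz, let $z\sim N(0,I_d)$, and consider
$$\sup_{|x|\le1}\Big|\frac1{k_0}\sum_{j\in J_r}f(\langle z_j,x\rangle)-\mathbb Ef(\langle z,x\rangle)\Big|.$$
By symmetrization and the contraction principle, its mean is at most $4\sqrt{d/k_0}$. It is $k_0^{-1/2}$-Lipschitz in $(z_j)$, so by Gaussian concentration it exceeds its mean by $u$ with probability at most $e^{-k_0u^2/2}$. See [2] for these inequalities.

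Put $I=\{h:|h|\le2\varepsilon^2\text{ or }|h|\ge1/\varepsilon\}$, and use the three functions
$$f_1(h)=h_+,\qquad f_2(h)=\min\Big\{h_+,\frac q{\kappa M}\Big\},\qquad f_3(h)=\big(\varepsilon^2-\operatorname{dist}(h,I)\big)_+.$$
Let $U$ have columns $U_j=P_rz_j$ for $j\in J_r$. Then $\|U\|^2$ is chi-squared with at most $nk_0d_0$ degrees of freedom.

For large $C_0$, with probability at least $1-p_0$, all $3n$ suprema are at most $\varepsilon^4m/M$ and $\|U\|\le\Lambda\sqrt{k_0}$. Fix such an initialization.

Let $m\le|x|\le M$. Write $e=x/|x|$, $\chi_j=\mathbf 1_{\langle z_j,e\rangle>0}$, $h_j^0=\langle w_j^0,x\rangle$ and $\bar\sigma(h)=\min\{h_+,q\}$. For all classes $r,r'$, we claim that
$$\Big|\frac1{k_0}\sum_{j\in J_r}\chi_jz_j-\frac e{\sqrt{2\pi}}\Big|\le\varepsilon,\tag{7.3}$$
$$\Big|\sum_{j\in J_r}\bar\sigma(h_j^0)-\sum_{j\in J_{r'}}\bar\sigma(h_j^0)\Big|\le2k_0\kappa m\varepsilon^4,\tag{7.4}$$
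$$\#\{j\in J_r:\langle z_j,e\rangle\in I\}\le8\varepsilon^2k_0.\tag{7.5}$$
Bound (7.4) comes from $f_2$ at the point $x/M$. Bound (7.5) follows from $f_3\ge\varepsilon^2\mathbf 1_I$ and $\mathbb Ef_3(\langle z,e\rangle)\le7\varepsilon^4$.

The average in (7.3) is a subgradient at $e$ of the convex function $F(x')=k_0^{-1}\sum_{j\in J_r}\langle z_j,x'\rangle_+$. By the bound for $f_1$, this function is within $\varepsilon^4|x'|$ of $|x'|/\sqrt{2\pi}$. So the inner product of the average with any unit vector $e'$ is at most
$$\frac{F(e+\varepsilon e')-F(e)}\varepsilon\le\frac{\langle e,e'\rangle+\varepsilon/2}{\sqrt{2\pi}}+3\varepsilon^3\le\frac{\langle e,e'\rangle}{\sqrt{2\pi}}+\varepsilon.$$
This proves (7.3).

*One violated sample.* Put $\lambda=\kappa\varepsilon^3/(2\Lambda)$ and $\Delta=W-W^0$. Suppose that
$$\|\Delta-\lambda U\|\le\lambda\Lambda\sqrt{k_0}.\tag{7.6}$$
Then $\|\Delta\|\le\kappa\varepsilon^3\sqrt{k_0}$.

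Let $(x,y)\in\mathcal Z$ have positive loss. Its coarse gradient is $-v|x|\Phi$, where $\Phi_j$ equals $g'(h_j)e$ on $J_y$, equals $-g'(h_j)e$ on $J_\xi$, and vanishes elsewhere. Define $\Phi^0$ in the same way, with $\chi_j$ in place of $g'(h_j)$.

Call $j\in J_y\cup J_\xi$ exceptional if $\langle z_j,e\rangle\in I$ or $|\Delta_j|>\kappa\varepsilon^2$. By (7.5) and the bound on $\|\Delta\|$, there are at most $17\varepsilon^2k_0$ exceptional indices.

For the other indices, $h_j$ and $h_j^0$ have the same sign, and their moduli lie in the interval in (3.3). Hence
$$|g'(h_j)-\chi_j|\le\varepsilon,\qquad\bar\sigma(h_j)-\bar\sigma(h_j^0)=\chi_j\langle\Delta_j,x\rangle.$$
For an exceptional index, $|g'(h_j)-\chi_j|\le\tilde\delta$, and the identity fails by at most $|\Delta_j||x|$. In particular, $\|\Phi-\Phi^0\|\le5\tilde\delta\varepsilon\sqrt{k_0}$.

The loss is positive and $0\le\sigma-\bar\sigma\le1$, so
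$$\sum_{j\in J_y}\bar\sigma(h_j)-\sum_{j\in J_\xi}\bar\sigma(h_j)\le\frac1v+k_0\le2k_0\kappa m\varepsilon^4.$$
Combine this with (7.4), and apply Cauchy–Schwarz to the exceptional indices. We obtain
$$\langle\Phi^0,\Delta\rangle\le(4+\sqrt{17})k_0\kappa\varepsilon^4\le18k_0\lambda\Lambda\varepsilon.$$
By (7.3) and the definition of $\mathcal Z$, we also have $\langle\Phi^0,U\rangle\ge k_0(\gamma/\sqrt{2\pi}-2\varepsilon)$. Together with (7.6), these bounds give
$$\langle\Phi,\lambda U-\Delta\rangle\ge\lambda k_0\Big(\frac\gamma{\sqrt{2\pi}}-25\tilde\delta\Lambda\varepsilon\Big)\ge\frac{\lambda k_0\gamma}4.$$

*The iteration.* Let $\Delta^t=W^t-W^0$ and $N_t=\mathbb E_{\mathcal D^t}[\mathbf 1_{l(W^t;x,y)>0}|x|]\le M$. We have $\|\Phi\|^2\le2\tilde\delta^2k_0$. If (7.6) holds at time $t$, then
$$\begin{aligned}\|\Delta^{t+1}-\lambda U\|^2-\|\Delta^t-\lambda U\|^2&\le-\tfrac12\eta v\lambda k_0\gamma N_t+2\eta^2v^2\tilde\delta^2k_0MN_t\\&\le-\tfrac14\eta v\lambda k_0\gamma N_t,\end{aligned}$$
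because $\eta\le\eta_0=\lambda\gamma/(8v\tilde\delta^2M)$.

Condition (7.6) holds at time $0$, so by induction it holds at all times. Summing gives $\sum_tN_t\le4\lambda\Lambda^2/(\eta v\gamma)$. Since $|x|\ge m$, this proves (3.4). Finally, $\|W^{t+1}-W^t\|\le\eta v\tilde\delta\sqrt{2k_0}\,N_t$ is summable, so $W^t$ converges. ∎

## 8. Examples

### 8.1. Convergence with Unbounded Weights

Assume (D1)–(D3) with all $d_i\ge2$. Take $b=3$, two neurons per class, $v_j=0.4$, any STE in the class of [9], and $\eta$ as in (3.1). Then $S_i=0.8$ and $qv_j=2.8\ge1.8$.

Start from any matrix $\hat W$, and put $w_j^0=\hat w_j+L'x_j$, where the $x_j$ are independent samples from the classes of their neurons. The number $u_0$ does not depend on $L'$. Almost surely, the two samples of each class have different directions.

For all sufficiently large $L'$, parts (c) and (d) of Theorem 3.1 therefore give
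$$l(W^t)\to0,\qquad\frac1T\sum_{t<T}l(W^t)=\Theta(T^{-1/3}),\qquad\|W^t\|=\Theta(t^{1/3}).$$
The boundedness hypothesis of [9] fails in all these runs.

### 8.2. Too Few Bits

Take two classes with two neurons each, all of output weight $v$, and use the ReLU STE. Suppose that $qv<1+2v$, so that the first condition in (3.1) fails.

Let $\mathcal V_1$ be a line with an even density. In the notation of Section 4, start with $w_1^0>0>w_2^0$ and $u_3^0=u_4^0=u^0$, where $u^0$ is not an integer multiple of $\alpha v\,\mathbb Ex_+$.

The signs of $w_1$ and $w_2$ never change, and $u_3^t=u_4^t=:u^t$. On the half-line $\{u^tx>0\}$ we have $o_1\le qv$ and $o_2\ge2v$, so every input there has positive loss. Thus
$$u^{t+1}=u^t-\operatorname{sign}(u^t)\,\alpha v\,\mathbb Ex_+,$$
which is never zero. At every time, $l_1(W^t)\ge(1+2v-qv)/2$, and one of $\tilde\nabla_{w_1}l_1$, $\tilde\nabla_{w_2}l_1$ has length $v\,\mathbb Ex_+$.

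For this architecture, the bit-width condition in (3.1) is therefore exactly the threshold for Theorem 3.1(a).

## 9. Summary

Coarse gradient descent does not need bounded weights to classify subspace data. With enough bits and a suitable learning rate, the loss vanishes unless neuron directions degenerate, and the average rate $T^{-1/3}$ cannot be improved in general. For wide networks with Gaussian initialization, convergence holds for noisy subspaces at any positive angle, with no assumption on the trajectory.

Some non-degeneracy is unavoidable, since identical neurons of one class with equal output weights never separate. We have not shown that degeneration has probability zero for narrow networks with isotropic initialization. We have also not optimized the width in Theorem 3.3.
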